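# On the large deviations of the Gardner free energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The free energy of the Ising perceptron with Gaussian patterns satisfies a large deviation principle at speed $N$, in both tails, for every density and every bounded measurable potential. The same holds for finite-spin models whose energy is a continuous function of the empirical law of the spins and local fields of a GOE matrix, Lipschitz in the fields. The rate function has a variational formula. Conditioning on iterates of TAP type makes all negative moments exact. Replica symmetry is not assumed. Hard constraints are not covered.

Take $M=\lfloor\alpha N\rfloor$ random half-spaces, and charge $\sigma\in\{-1,1\}^N$ a price $\beta$ for each one it misses. How rare are the samples whose weighted count is exponentially larger, or smaller, than usual? With i.i.d. standard Gaussians $J_{ik}$, this is the case $u=-\beta\mathbf 1_{x<0}$ of

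$$Z_{N,\alpha,u}:=\sum_{\sigma}\exp\Big[\sum_{k\le M}u(S_k)\Big],\qquad S_k:=N^{-1/2}\sum_i\sigma_iJ_{ik}.$$

**Theorem 1.** *Let $\alpha>0$, and let $u$ be bounded and measurable. Then $N^{-1}\log Z_{N,\alpha,u}$ satisfies a large deviation principle (LDP) at speed $N$, with a good rate function. For every real $p$, $\lim N^{-1}\log\mathbb EZ_{N,\alpha,u}^p$ exists.*

The rate function is identified in Theorem 4.

**Remark:** The earlier results on this free energy that I know of determine its typical value. For small $\alpha$ this is Gardner's formula, proved by Talagrand. Bolthausen's Luminy lecture (2018, joint work with Nakajima) proposed a proof by moments conditioned on the TAP iterates, carried out by Bolthausen, Nakajima, Sun and Xu (2022). The value for all $\alpha$ and bounded $u$ is in OpenAI's preprint *The free energy of the Ising random perceptron* (2026). See also Chen–Mourrat (arXiv:2611.20870) and, for non-convex spin glasses, Boursier–Chen–Ho–Issa–Mourrat (arXiv:2610.18744).

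**Remark:** For spin glasses with Gaussian Hamiltonians, Talagrand (J. Stat. Phys. 2007) computed the positive moments. Upper tails of the ground state were found by Huang–Sellke (2023) and by Chen, Guionnet, Ko, Lacroix-A-Chez-Toine and Mourrat (arXiv:2603.06368). The perceptron Hamiltonian is not Gaussian.

### The general model

Let $W$ be an $N\times N$ GOE matrix, whose law $\mathbb P$ has density proportional to $\exp(-N\operatorname{tr}W^2/4)$. The sites carry deterministic labels $\tau_i$ in a finite set $T$, with positive limiting frequencies. Spins lie in a finite set $\Sigma$. Write $\varphi(\tau,\sigma)\in\mathbb R^{T\times\Sigma}$ for the indicator vector of $(\tau,\sigma)$, and put

$$h_i:=\sum_jW_{ij}\varphi(\tau_j,\sigma_j),\qquad Z_N:=\sum_{\sigma\in\Sigma^N}\exp\Big[NF\Big(\frac1N\sum_i\delta_{(\tau_i,\sigma_i,h_i)}\Big)\Big].$$

We assume that $F$ is continuous for the 1-Wasserstein distance, and that replacing $h$ by $h'$, with $(\tau,\sigma)$ kept, changes $F$ by at most $C_FE|h-h'|$. Then $f_N(W):=N^{-1}\log Z_N$ is $C_F$-Lipschitz for the operator norm $\|\cdot\|$. The Sherrington–Kirkpatrick (SK) model is an example. So is the perceptron with Lipschitz $u$, with one label for the spins and one for the patterns.

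On $\mathbb R^N$, the norms $\|\cdot\|_1,\|\cdot\|_2$ and the product $\langle\cdot,\cdot\rangle$ refer to the uniform probability. The Frobenius norm $\|\cdot\|_F$ is not normalized.

### Morita argument

Bolthausen's proposal is to condition on finitely many products of the matrix with vectors, so that annealing the rest does no harm. He names the restriction to replica symmetry as its main shortcoming. For negative moments there is no such restriction.

Start from the labels and from independent standard Gaussian vectors $U^1,U^2,\dots$, called *seeds*. An *iterate* is obtained by finitely many steps of two kinds:

- apply a bounded Lipschitz function, coordinatewise, to vectors already built;
- multiply the result of such a step by $W$.

The functions come from a countable $\mathbb Q$-linear family, uniformly dense in the compactly supported continuous functions. Enumerate the iterates, each after its ingredients, and let $\mathcal G_t$ be generated by the first $t$. The limit $f:=\lim\mathbb Ef_N$ exists by Proposition 3 below.

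**Theorem 2.** *For every $F$ as above, $p<0$ and $\varepsilon>0$,*

$$\lim_{t\to\infty}\limsup_{N\to\infty}\mathbb P\Big(\Big|\frac1N\log\mathbb E(Z_N^p\mid\mathcal G_t)-pf\Big|>\varepsilon\Big)=0 .$$

Thus the conditional second moment method works for $1/Z_N$ in every phase. For $Z_N$ it does not, see Remark a) at the end.

### The rate function

A *planting* $\lambda$ consists of $t\ge0$, $\theta\in(0,1)$, and finitely valued random vectors $x,c\in\mathbb R^t$, jointly distributed with a label $\tau$ having the limiting frequencies. We require that $Exx^T=I$ and that $B:=Exc^T$ is symmetric. Put

$$\kappa:=\sqrt{1-\theta},\qquad y:=\sqrt\theta\,x,\qquad a:=c-Bx/2,\qquad\xi:=(y,a).$$

Sample the $\xi_i$ independently given $\tau_i$, and use $y,a$ also for the resulting $N\times t$ matrices. With an independent GOE matrix $W_0$, set

$$W_\lambda:=V^{1/2}W_0V^{1/2}+N^{-1}(ay^T+ya^T),\qquad V:=I-N^{-1}yy^T. \tag{1}$$

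On the exponentially unlikely event $y^Ty/N\not\preceq\frac{1+\theta}2I$, replace $\xi$ by $0$. The rows of $W_\lambda x$ are asymptotically distributed as $g:=\sqrt\theta\,c+\kappa Z$, where $Z$ is a standard Gaussian vector.

The price of a planting is a replica symmetric expression. In blocks of size $t$, let $K:=\begin{pmatrix}0&I\\I&0\end{pmatrix}$ and $e:=\binom I0$. For $R\succeq0$ with $R_{11}:=e^TRe\prec I$, let

$$\omega:=RK\xi+G,\qquad G\sim N(0,R-Ree^TR)\text{ independent of }(\tau,\xi).$$

Given $\xi$, the density of $\omega$ with respect to $N(0,R)$ is

$$\ell_R(\xi,\omega):=E_Z\exp\big[q^T\omega-\tfrac12q^TRq\big],\qquad q:=K\xi+\mathrm i\,eZ. \tag{2}$$

Let $\Lambda_R(\tau,\omega)$ be its average over $\xi$ given $\tau$, and define

$$m:=K\nabla_\omega\log\Lambda_R,\qquad\Psi(R):=Emm^T,\qquad\mathrm{RS}(R):=E\log\Lambda_R-\tfrac14\operatorname{tr}(KR)^2,$$

$$\mathcal B(\lambda):=\max\{\mathrm{RS}(R):\Psi(R)=R\}.$$

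A *scheme* is a planting jointly distributed with a spin $\sigma$, such that $\varphi(\tau,\sigma)=Qx$ for a matrix $Q$. Let $\mu_\lambda$ be the law of $(\tau,\sigma,Qg)$. Write $H$ for Shannon entropy, $D(\cdot\|\cdot)$ for relative entropy, and $D(g\mid\mathcal F)$ for the mean relative entropy of a conditional law with respect to $N(0,1)$. Put

$$I(\lambda):=\sum_{k\le t}D(g_k\mid\tau,\sigma,x_1,\dots,x_k,c_1,\dots,c_{k-1})-\tfrac\theta4\|B\|_F^2 .$$

For any planting, let $I_0(\lambda)$ be the same expression with $\sigma$ left out.

**Proposition 3.** *Almost surely and in $L^1$, $f_N$ converges to*

$$f=\lim_{\varepsilon\downarrow0}\ \sup\big\{F(\mu_\lambda)+H(\sigma\mid\tau)-I(\lambda):\ \lambda\text{ a scheme},\ \mathcal B(\lambda)\le\varepsilon\big\}. \tag{3}$$

Regard now $(\tau_i,\xi_i)$ as the labels. By (1), the fields of $W_\lambda$ are affine in those of $W_0$, with coefficients given by empirical averages. So $f_N(W_\lambda)$ is, up to $o(1)$, the free energy of another model of our class. It converges to a number $f(\lambda)$, given by (3) for that model.

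**Theorem 4.** *For every $F$ as above, $f_N$ satisfies the LDP at speed $N$ with the good rate function*

$$\mathcal J(z)=\lim_{\varepsilon\downarrow0}\ \inf\{\mathcal B(\lambda):|f(\lambda)-z|\le\varepsilon\}.$$

*The same holds jointly for finitely many functionals $F$. For real $p$,*

$$\lim_{N\to\infty}\frac1N\log\mathbb EZ_N^p=\sup_\lambda\,[\,pf(\lambda)-\mathcal B(\lambda)\,],$$

*and for $p<0$ one may replace $\mathcal B$ by $I_0$.*

The main idea is to start the iteration at a configuration chosen *after* seeing the matrix. Its Gaussian innovations are then distorted, but their total relative entropy is bounded. We iterate until almost none is left, and read off a planting. From then on the given matrix imitates the planted one. In particular it almost has a TAP solution of the planted model, and this has probability at most $e^{-N\mathcal B(\lambda)+o(N)}$.

We often use, for a law $\mathbb Q$ and an event $\mathcal E$,

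$$\mathbb Q(\mathcal E)\log(1/\mathbb P(\mathcal E))\le D(\mathbb Q\|\mathbb P)+\log2. \tag{4}$$

### The de Almeida–Thouless condition

The Gaussian integral (2) gives, with $G_1:=e^TG$,

$$m=E\big[\big(y,\ a-(I-R_{11})^{-1}G_1\big)\,\big|\,\tau,\omega\big]. \tag{5}$$

It also shows that $\log\Lambda_R$ is a quadratic form plus the logarithm of a finite sum of exponentials of affine functions. Hence $m$ has bounded derivatives of every positive order in $\omega$.

By (5), $\Psi$ preserves a compact convex set $\{R\succeq0:R_{11}\preceq\theta I,\ \operatorname{tr}R\le C\}$ which contains all its fixed points. So $\mathcal B$ is well defined.

By (2), the derivative of $\Lambda_R$ in $R$, in the direction $\Delta$, is $-\frac12\operatorname{tr}(\Delta\nabla^2\Lambda_R)$. Differentiating the $N(0,R)$-integrals of $\Lambda\log\Lambda$ and $\nabla\Lambda\nabla\Lambda^T/\Lambda$ gives

$$\partial_\Delta E\log\Lambda_R=\tfrac12\operatorname{tr}(K\Psi(R)K\Delta),\qquad\partial_\Delta\Psi=\mathcal T_R\Delta:=E[\nabla m\,\Delta\,\nabla m^T]. \tag{6}$$

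In particular, $\Psi$ is monotone.

At a fixed point, $m(\tau,\cdot)$ preserves the range of $R$. Call the fixed point *stable* if $\mathcal T_R^kR\to0$. This says that $\mathcal T_R$ has spectral radius below $1$ on matrices supported in that range, which is the strict AT condition.

**Lemma 5.** *Let $\lambda_s$ be $\lambda$ with $\theta$ replaced by $s\theta$. For almost every $s\in(0,1)$, $\lambda_s$ has a stable fixed point of value at least $\mathcal B(\lambda)-C_\lambda(1/s-1)$.*

*Proof.* Multiply $R$ on both sides by $\operatorname{diag}(I,\sqrt sI)$. This turns the fixed point map of $\lambda_s$ into $s\Psi$, and its potential into $E\log\Lambda_R-\operatorname{tr}(KR)^2/(4s)$.

Start from a maximizer $R^0$ for $\lambda$ and put $R^{k+1}=s\Psi(R^k)$. The sequence decreases to a fixed point $R(s)$. On the segment from $R^k$ to $R^{k+1}$ we have $s\Psi(R)\preceq R$. By (6), the potential has derivative

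$$\tfrac1{2s}\operatorname{tr}\big[K(s\Psi(R)-R)K(R^{k+1}-R^k)\big]\ge0$$

along it. This gives the value.

The function $R(s)$ is nondecreasing. For almost every $s$ it is therefore differentiable, with locally constant range. There $\dot R\succeq0$ is supported in that range, and $\dot R-s\mathcal T_R\dot R=R/s$. Hence $\dot R\succeq R$ and $s\mathcal T_R\dot R\preceq(1-\delta)\dot R$ for some $\delta>0$. ∎

### The price of a planting

**Lemma 6.** $\limsup N^{-1}D(\operatorname{law}(W_\lambda)\|\mathbb P)\le\mathcal B(\lambda)$.

*Proof.* Let the pairs $(\tau_i,\xi_i)$ first be i.i.d. For $\sqrt N\le n\le2N$ and $s=(1+o(1))/n$, put

$$X:=\sqrt s(ay^T+ya^T)+Y,\qquad Y:=V^{1/2}X_0V^{1/2},\qquad V:=I-syy^T,$$

where $X_0$ is an $n\times n$ GOE with off-diagonal variance $1$. Principal minors of $X$ have the same form. The exceptional event after (1) causes errors $o(1)$ only, since the relative entropies given $\xi$ are $O(n)$.

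Choose $k$ uniformly in $\{0,\dots,\lfloor N^{1/4}\rfloor\}$. Let $\mathcal D(n,s)$ be the mean relative entropy, with respect to $X_0$, of $X$ given $k$, the labels and $\xi_1,\dots,\xi_k$. Let $\langle\cdot\rangle$ denote conditional expectation given these data and $X$. Set

$$v:=(y,\hat a),\qquad\hat a:=a-\sqrt s\,YV^{-1}y,\qquad\bar v:=\langle v\rangle,\qquad R:=s\bar v^T\bar v .$$

The rows of $v$ have bounded moments, and $\sqrt s\|v\|_F\le C(1+\sqrt s\|X\|)$. We may thus restrict to an observable event on which this is bounded.

*Overlaps.* By the chain rule and exchangeability, two unrevealed $\xi_i$ have mean conditional mutual information $O(N^{-1/4})$. By Pinsker's inequality, the conditional covariance matrix of $\xi$ has Frobenius norm $o(n)$.

By the law of large numbers,

$$\hat a=a-\kappa^{-2}\big(\sqrt sXy-\theta a-y\,E[a_1y_1^T]\big),$$

up to an error $o(\sqrt n)$ in Frobenius norm. Here $a_1,y_1$ refer to one site. The right side is linear in $\xi$, with observable coefficients of bounded norm. So the conditional covariance of $v$ is $o(n)$ too. For replicas $v^1,v^2$, we conclude that $sv^{1T}v^2-R$ and $sv^{1T}\bar v-R$ tend to $0$ in $L^2$.

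*Changing $s$.* Put $P:=V^{-1}-I$. Differentiation gives $2s\,\partial_sX=\sqrt s\,vKv^T$. For the scalar product $\frac12\operatorname{tr}$, the gradient of the log-density of $X$ given $\xi$, relative to $X_0$, is

$$X-V^{-1}YV^{-1}=\sqrt s\,vKv^T-PYP,\qquad E\|PYP\|_F^2=O(1).$$

Its $\langle\cdot\rangle$-average is the gradient of the log-density entering $\mathcal D$. Pairing this with $\partial_sX$ gives

$$s^2\partial_s\mathcal D(n,s)=\tfrac14E\operatorname{tr}(KR)^2+o(1). \tag{7}$$

For $s\in[\frac1{n+1},\frac1n]$, the laws of $(\xi,X)$ differ by $o(1)$ in total variation. The right side of (7) is therefore constant there, up to $o(1)$.

*Adding a site.* Mark the new site by $*$. The Cholesky factorization of the enlarged $V$ represents the new off-diagonal column as

$$w=\sqrt s\,vK\xi_*+(1+O(1/n))V^{1/2}Z.$$

The conditional mean and covariance of $(w,X_{**})$ differ by $O(n^{-1/2})$, in Frobenius norm, from those of $N(\sqrt s\,vK\xi_*,V)\otimes N(0,2)$. So, up to $o(1)$ in $L^2$ of the reference Gaussian measure, their density is

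$$L_v:=\ell_{sv^Tv}(\xi_*,\sqrt s\,v^Tw).$$

By (2), $\int L_vL_{v'}=E\exp[q^T(sv^Tv')q']$, where $q'$ uses an independent copy of $Z$. This depends only on the overlap, and smoothly. Expanding the square shows that $\langle L_v\rangle-L_{\bar v}\to0$ in $L^2$. The same argument applies to the derivatives in $a_*$.

Now $L_{\bar v}=\ell_R(\xi_*,\omega)$ with $\omega:=\sqrt s\,\bar v^Tw$. The densities are bounded in $L^2$, so the chain rule gives

$$\mathcal D(n+1,s)-\mathcal D(n,s)=E\log\Lambda_R+o(1), \tag{8}$$

where the expectation includes the randomness of $R$.

*The fixed point equation.* The new row of $v$ is $(y_*,a_*-\partial_{a_*}\log L_v)+o(1)$. By the two $L^2$ approximations and (5), its conditional mean in the enlarged system is $m(\tau_*,\omega)+o(1)$.

The old rows of $v$ change by $O(1)$ in total norm. The new conditional law has a density with respect to the old one whose second moment is tight. By Cauchy–Schwarz and the overlap estimate, $\bar v$ changes by $o(\sqrt n)$, so $R$ changes by $o(1)$.

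Exchangeability of the unrevealed sites now gives

$$E\operatorname{tr}[\chi(R)(R-\Psi(R))]\to0$$

for every bounded continuous matrix function $\chi$. Taking $\chi=R-\Psi(R)$ on the relevant compact set shows that $R$ approaches the set of fixed points in probability.

By (7) and (8), the increments of $\mathcal D(n,1/n)$ are $E\,\mathrm{RS}(R)+o(1)\le\mathcal B(\lambda)+o(1)$. Sum them, starting from $n=\lceil\sqrt N\rceil$.

Finally, an i.i.d. sample of suitable size $n=N+o(N)$ contains our deterministic labels with high probability. Then $\sqrt NW_\lambda$ is a minor of $X$ with $s=1/N$. By (7), this change of $s$ costs $o(N)$. Taking minors and dropping conditioning decrease the relative entropy. ∎

### TAP solutions are rare

The *type* of $u\in\mathbb R^{N\times r}$ under $W$ is the empirical law of the rows $(\tau_i,u_i,(Wu)_i)$. On laws of $(\tau,u,w)$ with $E|u|^2<\infty$ we use the separable metric

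$$\inf_{\text{couplings}}\big\{P(\tau\ne\tau')+(E|u-u'|^2)^{1/2}+E(1\wedge|w-w'|)\big\}.$$

A matrix *realizes* a set $\mathcal U$ if some $u$ has its type in $\mathcal U$.

For a fixed point $R$, let $O:=E\nabla m$ be the Onsager matrix. The *TAP type* is the law of $(\tau,m,\omega+Om)$.

**Lemma 7.** *If $R$ is stable and $\varepsilon>0$, the TAP type has a neighbourhood which is realized with $\mathbb P$-probability at most $e^{-N(\mathrm{RS}(R)-\varepsilon)}$, for large $N$.*

*Proof.* We may assume $R\neq0$. Restrict to its range, of dimension $d$, and multiply $\omega$ and $m$ by $R^{-1/2}$. Then $Emm^T=I$ and $\nabla\log\Lambda=K'm$, where $K':=R^{1/2}KR^{1/2}$. Gaussian integration by parts gives

$$Em\omega^T=O+K'. \tag{9}$$

For $\omega\in\mathbb R^{N\times d}$, the TAP residual is

$$\mathsf T(\omega):=\omega+m(\omega)O^T-Wm(\omega).$$

If $W$ realizes a small neighbourhood, delete a small fraction of sites so that the type becomes close in the 2-Wasserstein distance. The deleted part of $u$ has small norm, and there are $e^{o(N)}$ choices for the deleted set. Here and below, $o(N)/N$ vanishes as the neighbourhood shrinks, after $N\to\infty$. We may also assume $\|W\|\le L$, for a large $L$.

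It thus suffices to bound the probability of the following event $\mathcal E$: some $\omega^0$ has empirical law, jointly with the labels, within 2-Wasserstein distance $\delta^2$ of the law of $(\tau,\omega)$, and $\|\mathsf T(\omega^0)\|_2\le\delta^2$.

Let $\phi_\delta$ be the density of $N(0,\delta^2I_{Nd})$. Define $\mathcal Q:=\int\phi_\delta(\mathsf T(\omega))\,d\omega$, integrating over the $\omega$ whose empirical law is within $\sqrt\delta$ of the prescribed one.

*First moment.* Put $w:=\omega+Om$. By (9), $B':=Emw^T=O+O^T+K'$. The covariance operator of $Wm+\delta Z$ is

$$z\mapsto N^{-1}(zm^Tm+mz^Tm)+\delta^2z.$$

Its determinant is $e^{o(N)}$. Bound the inverse quadratic form from below by duality, with the test vector $w-B'm/2$. This gives

$$\mathbb E\,\phi_\delta(\mathsf T(\omega))\le(2\pi)^{-Nd/2}\exp\big[-\tfrac N2E|w|^2+\tfrac N4\|B'\|_F^2+o(N)\big].$$

The domain of integration has volume at most $(2\pi)^{Nd/2}\exp[\frac N2E|\omega|^2-NE\log\Lambda+o(N)]$. By (9),

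$$E|w|^2-E|\omega|^2=2\operatorname{tr}O(O+K')+\|O\|_F^2.$$

Collecting terms,

$$\mathbb E\mathcal Q\le\exp\big[-N\,\mathrm{RS}(R)-\tfrac N2\operatorname{tr}O^2+o(N)\big]. \tag{10}$$

*Volume near a solution.* The Jacobian of $\mathsf T$ at $\omega^0$ is $\mathsf H=I+(O-W)\mathsf D$, where $\mathsf D$ is block diagonal with blocks $\nabla m(\tau_i,\omega^0_i)$.

Fix $\eta>0$ and substitute $\omega=\omega^0+\delta z$. Under $N(0,(\mathsf H^T\mathsf H+\eta)^{-1})$, the empirical fourth moment of $z$ is at most $C_\eta$ with probability at least $1/2$. For such $z$, Taylor's formula gives $\|\mathsf T(\omega)-\delta\mathsf Hz\|_2\le C_\eta\delta^2$. Therefore, on $\mathcal E$,

$$\mathcal Q\ge e^{-o(N)}\det(\mathsf H^T\mathsf H+\eta)^{-1/2}. \tag{11}$$

*The determinant.* For fixed $\mathsf D$, its logarithm is $C_\eta\sqrt N$-Lipschitz in $W$ for the Frobenius norm. Deviations of order $N$ therefore have probability $e^{-cN^2}$. A net of size $e^{O(N)}$ makes this uniform in $\mathsf D$.

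By Voiculescu's theorem, $W$ is asymptotically a semicircular element, free from bounded deterministic diagonal matrices. In the Fock space model this element is $l+l^*$. One has $l^*bl=Eb$ for diagonal $b$, and the state vanishes on words beginning with $bl$ or ending with $l^*b$. For $0\le s\le1$,

$$\mathsf H_s:=1-s(l+l^*)\mathsf D+s^2O\mathsf D=(1-sl^*\mathsf D)(1-sl\mathsf D).$$

We have $\|(l^*\mathsf D)^k\|^2=\|\mathcal T^kI\|$ and $\|(\mathsf Dl)^k\|^2=\|\mathcal T^{*k}I\|$. By stability,

$$\mathsf H_s^{-1}=\sum_{j,k\ge0}s^{j+k}(l\mathsf D)^j(l^*\mathsf D)^k$$

converges in norm.

Let $\operatorname{Tr}$ be the state tensored with the trace on $\mathbb R^d$. In $\operatorname{Tr}\mathsf H_s^{-1}O\mathsf D$ only $j=k=0$ survives, giving $\operatorname{tr}O^2$. In $\operatorname{Tr}\mathsf H_s^{-1}(l+l^*)\mathsf D$ only $j=0$, $k=1$ survives, giving $s\operatorname{tr}O^2$. Hence

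$$\partial_s\operatorname{Tr}\log|\mathsf H_s|=s\operatorname{tr}O^2,\qquad\operatorname{Tr}\log|\mathsf H_1|=\tfrac12\operatorname{tr}O^2.$$

Combine (10), (11) and Markov's inequality. Let $\delta\to0$, and then $\eta\to0$. ∎

### Iterations in the planted model

A *free iteration* over $\lambda$ consists of:

- a filtration $(\mathcal F_k)$ such that $\tau,x,c$ are $\mathcal F_0$-measurable;
- orthonormal variables $x_1,\dots,x_n$, the first $t$ being the components of $x$, with $x_k$ measurable for $\mathcal F_{k-1}$;
- standard Gaussians $\zeta_k$, measurable for $\mathcal F_k$ and independent of $\mathcal F_{k-1}$.

On the span $\mathcal V$ of the $x_k$, define the isometry $Ax_k:=\zeta_k$. With $(a\otimes y)u:=E[uy^T]a$, put

$$S:=1-(1-\kappa)\,x\otimes x,\qquad\mathbf W_\lambda:=S(A+A^*)S+a\otimes y+y\otimes a.$$

This is the limiting form of (1), with $A^*$ as the Onsager correction. A *$\lambda$-type* is the law of $(\tau,u,\mathbf W_\lambda u)$ for some $u\in\mathcal V^r$, or a limit of such laws.

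**Lemma 8.** *The TAP type of a stable fixed point is a $\lambda$-type.*

*Proof.* From (5) and integration by parts in $G$,

$$Emy^T=Re,\qquad Ema^T=RKe+ORe. \tag{12}$$

Regard $\Phi:=Sm$ as a function of $(\tau,\xi,G)$. Its matrix of second moments is $R-Ree^TR$, the covariance of $G$.

Start with $u^0=G^0=0$. Given $G^k$, let $\Delta_k:=\operatorname{Cov}G-\operatorname{Cov}G^k$. Let $u^{k+1}$ be the mean of $\Phi(\tau,\xi,G^k+G')$ over an independent $G'\sim N(0,\Delta_k)$. Adjoin its components to $\mathcal V$, and put $G^{k+1}:=Au^{k+1}$.

Inductively, $(G^k)$ has independent increments, and $(u^k)$ is a martingale of conditional expectations of $\Phi$. Each property gives the other at the next step, because $A$ is an isometry into a Gaussian space independent of $\mathcal F_0$.

Thus $\Delta_{k+1}\succeq0$ is the mean conditional covariance of $\Phi$ given $(\tau,\xi,G^k)$. The Gaussian Poincaré inequality gives $\Delta_{k+1}\preceq\mathcal T_R\Delta_k$, so $\Delta_k\to0$.

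Stop at a large $k$ and realize $G=G^k+G'$. Up to errors vanishing in $L^2$, we have $u^k=\Phi$ and $Au^k=G$. Integration by parts gives $A^*\Phi=Ou^k$. By (12), again up to such errors, $S^{-1}u^k=m$ and

$$\mathbf W_\lambda S^{-1}u^k=G+O(m-Re\,y)+Re\,a+(RKe+ORe)y=\omega+Om.\qquad∎$$

We need a second supply of $\lambda$-types. Let $\Gamma(W)$ be the Gibbs mean of the $N\times N$ matrix $\varphi\varphi^T/N$. It is positive semidefinite, with diagonal entries $1/N$.

For any such matrix, its *$r$-frame* is the $N\times r$ matrix of orthonormal eigenvectors with eigenvalue at least $1/r$, padded with zeros. The entries are bounded by $\sqrt r$.

For $\rho<1$, let $\Gamma_\rho$ be the mean of $\Gamma(W_\lambda)$ over an independent GOE matrix $W'$, when $W_0$ is replaced by $\sqrt\rho\,W_0+\sqrt{1-\rho}\,W'$.

**Lemma 9.** *The type under $W_\lambda$ of the $r$-frame of $\Gamma_\rho$ approaches the set of $\lambda$-types in probability.*

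*Proof.* Condition on the $\xi_i$ and include them in the labels. Put $X:=\sqrt NW_0$. "Equivariant" refers to the permutations preserving the labels.

Let $\gamma$ be a labelled rooted multigraph with $n$ non-root vertices, none isolated. Define $z_\gamma(i)$ by summing, over the label-preserving embeddings with root $i$, the product of the Hermite polynomials of the entries of $X$ given by the edge multiplicities. Normalize by $N^{-n/2}$. Graphs with two roots define matrices $M_\gamma(i,j)$, $i\ne j$, in the same way.

An equivariant polynomial vector, or off-diagonal matrix, of bounded degree and with $L^2$-bounded entries is a bounded combination of these. By hypercontractivity, all moments of its entries are bounded.

*Factorization.* We claim that such a matrix $M$, of degree at most $k$, satisfies

$$\Big\|M-\sum c_{\gamma\gamma'}z_\gamma z_{\gamma'}^T\Big\|=o(N)\quad\text{in probability}, \tag{13}$$

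with bounded coefficients and graphs of at most $k$ edges.

In the expectation of a product of embedded graphs, each edge must occur in at least two factors. Counting vertices, only those terms matter in which the non-root vertices avoid the roots and are matched in pairs.

Suppose the two roots of $\gamma$ are connected. In

$$E\,M_\gamma(i,j)M_\gamma(i',j)M_\gamma(i',j')M_\gamma(i,j'),$$

with distinct indices, a path from $i$ to $j$ in the first factor must be shared edge by edge with the last factor. That factor does not contain $j$. Hence $E\operatorname{tr}(M_\gamma M_\gamma^T)^2=o(N^4)$.

Otherwise, let $\gamma''$ be the component of the second root and $\gamma'$ the rest. Then $z_{\gamma'}(i)z_{\gamma''}(j)-M_\gamma(i,j)$ is a sum over intersecting embeddings. In the leading terms of its second moment, the two copies of $\gamma''$ must be matched with each other, which excludes intersections. This proves (13).

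The part of $\Gamma_\rho$ of degree above $k$ has mean square Frobenius norm at most $\rho^k$. By (13), the frame is therefore approximated by combinations of the $z_\gamma$ with tight coefficients.

Along a subsequence, the empirical law of all the $z_\gamma$ converges in distribution, with its moments, to a random law $\mu$. Let $\mathcal H_k\subset L^2(\mu)$ be the span of the $z_\gamma$ with at most $k$ edges. The matrix $W_0$ induces a symmetric operator $\mathbf W_0$ mapping $\mathcal H_k$ to $\mathcal H_{k+1}$. It remains to identify it with $A+A^*$ for a free iteration.

*Gaussian innovations.* Write $\partial_{ij}:=\partial/\partial X_{ij}$. For polynomial vectors as above, put

$$(Ax)_i:=N^{-1/2}\sum_{j\ne i}(X_{ij}-\partial_{ij})x_j,\qquad M^z_{ij}:=\sqrt N\,\partial_{ij}z_i .$$

The entries of $M^z$ are bounded in $L^2$, and of degree one less than $z$. We use the Gaussian divergence inequality

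$$E\Big(\sum_e(X_e-\partial_e)u_e\Big)^2\le\sum_eE\big(u_e^2+|\nabla u_e|^2\big).$$

For a compactly supported smooth function $\chi$ of vectors $z^1,\dots,z^n$, it gives

$$\langle Ax,\chi\rangle=\sum_b\langle\partial_b\chi,\,N^{-1}M^{z^b}x\rangle+o(1). \tag{14}$$

It also shows that $M^{Ax}_{ij}-x_j=\sum_l(X_{il}-\partial_{il})\partial_{ij}x_l$ has second moment $O(1/N)$, on average over $i,j$.

Pass to the limit and take $x\in\mathcal H_k\ominus\mathcal H_{k-1}$. By (13), the terms of (14) with $z^b$ of degree at most $k$ vanish. So

$$E[Ax\,\chi(Ax,z)]=Ex^2\,E\,\partial_1\chi(Ax,z)$$

for every list $z$ from $\mathcal H_k$. By Stein's characterization, $Ax$ is $N(0,Ex^2)$ and independent of $\mathcal H_k$.

Moreover, $W_0x-Ax=N^{-1}(M^x)^T\mathbf 1+o(1)$. By (13), $\mathbf W_0x-Ax\in\mathcal H_{k-1}$.

An orthonormal basis ordered by degree, beginning with $x_1,\dots,x_t$, is thus a free iteration. The symmetry of $\mathbf W_0$ forces $\mathbf W_0=A+A^*$. ∎

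### Iterations started at a chosen configuration

Along a subsequence, let $(W_N,\sigma_N)$ be random, with $\sigma_N\in\Sigma^N$ for some finite set $\Sigma$. Suppose that $W_N$ has density at most $e^{N(J+o(1))}$ with respect to $\mathbb P$. Let $q_N$ be the density of the pair with respect to $\mathbb P$ times counting measure.

By Borel–Cantelli, a nonnegative statistic with reference integral at most $1$ is eventually at most $N^2$ times the density. Fix a realization for which this holds for the countably many statistics used below, and for which $\|W_N\|\le C_J$.

Let $\widetilde W_N:=\sqrt\theta\,W_N+\kappa W'$, where $W'$ is a GOE matrix of law $\mathbb P'$. For any countable family of sequences of events $\mathcal E_N$, and almost every $\theta$, we may then assume

$$\mathbb P'(\widetilde W_N\in\mathcal E_N)\le e^{N(J+o(1))}\,\mathbb P(\mathcal E_N). \tag{15}$$

Indeed, the ratio of the two probabilities has $\mathbb P$-mean $1$, and Fubini's theorem handles $\theta$. We include the events of realizing the sets of a countable base.

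Pass to a subsequence along which the empirical law of $(\tau,\sigma_N,h)$ converges to some $\mu$, and $\limsup N^{-1}\log q_N(W_N,\sigma_N)\le J'$.

**Proposition 10.** *Along a further subsequence, for almost every $\theta$ and every $\varepsilon\in(0,1)$, there is a scheme $\lambda$ with parameter $\theta$ such that:*

1. *$\mu_\lambda$ and $\mu$ have a coupling with the same $(\tau,\sigma)$ and $E|h-h'|\le C_J\kappa$;*
2. *$I(\lambda)-H(\sigma\mid\tau)\le J'+\varepsilon$;*
3. *$\widetilde W_N$ realizes any given neighbourhood of a $\lambda$-type with $\mathbb P'$-probability at least $e^{-\varepsilon N}$, for large $N$;*
4. *$\mathcal B(\lambda)\le J+\varepsilon$.*

*Proof.* Form the iterates of $W_N$, now with $\sigma_N$ as an additional input. Only the seeds are random. Each iterate is Lipschitz in them, uniformly in $N$, so empirical averages concentrate. Along a subsequence, the joint empirical law of all iterates thus converges in probability to a fixed law.

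We work on the resulting probability space. Bounded iterates are dense in its $L^2$, and $W_N$ induces a bounded symmetric operator $\mathbf W$. Let $\mathcal A_j$ be generated by the iterates using only the first $j$ seeds. Then $\mathbf W$ preserves $L^2(\mathcal A_j)$, and $U^{j+1}$ is independent of $\mathcal A_j$.

An *exploration* is an orthonormal sequence of queries $x_1,\dots,x_n$ in which $x_k$ is measurable for

$$\mathcal F_{k-1}:=\sigma(\tau,\sigma,U^1,\dots,U^j,\mathbf Wx_1,\dots,\mathbf Wx_{k-1}),$$

for some fixed $j$. With $B_{lk}:=E[x_l\mathbf Wx_k]$, its *innovations* are

$$\zeta_k:=\mathbf Wx_k-\sum_{l<k}B_{lk}x_l-(1-2^{-1/2})B_{kk}x_k . \tag{16}$$

Its *cost* is

$$\sum_kD(\zeta_k\mid\mathcal F_{k-1})=\sum_kD(\mathbf Wx_k\mid\mathcal F_{k-1})-\tfrac14\|B\|_F^2 .$$

The equality holds because the shifts in (16) preserve conditional differential entropies, and lower the total second moment by $\frac12\|B\|_F^2$.

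*The cost is at most $J'+H(\sigma\mid\tau)$.* Suppose first that the queries arise by Gram–Schmidt from bounded iterates, each a function of $\tau,\sigma$, seeds and the images of the earlier ones.

Run this exploration at size $N$ on a GOE matrix and an independent uniform $\sigma$. Use empirical products in (16), and add $N^{-1/2}\sum_{l<k}Z_{lk}x_l$ with independent standard Gaussians $Z_{lk}$. Given the earlier answers, the matrix is a fresh GOE on the orthogonal complement of the earlier queries. So the $\zeta_k$ are exactly independent standard Gaussian vectors.

For bounded continuous $\chi$, consider $\exp\sum_i\chi(\tau_i,\sigma_i,U_i,\zeta_i)$. Average it over the seeds and the $Z_{lk}$, and normalize its reference integral to $1$. At $(W_N,\sigma_N)$ this statistic is at most $e^{N(J'+o(1))}$. Jensen's inequality and the Donsker–Varadhan formula, for a countable family of $\chi$, give the bound.

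A general exploration is an $L^2$-limit of these: approximate its defining functions by Lipschitz ones, starting with the last. Relative entropy is lower semicontinuous, so the bound persists.

*Choice of the scheme.* Consider the explorations which begin with a basis of the functions of $(\tau,\sigma)$. Choose one, $x_1,\dots,x_t$, with cost within $\delta:=\varepsilon\kappa^2/4$ of the supremum. By the same approximation, followed by rounding, we may take it finitely valued.

Let $c_k$ be a finitely valued, $\mathcal F_k$-measurable approximation of $\mathbf Wx_k$. Adding small multiples of $x_l$, $l<k$, makes $Exc^T$ symmetric. This defines $\lambda$, and part 1 holds.

Conditioning on all of $\mathcal F_{k-1}$ increases the terms of $I(\lambda)$. After Gaussian smoothing they are $L^2$-continuous in $c_k$ (Polyanskiy–Wu 2016). The logarithmic Sobolev inequality gives

$$D(\sqrt\theta\,\mathbf Wx_k+\kappa Z\mid\mathcal F_{k-1})\le\theta\,D(\mathbf Wx_k\mid\mathcal F_{k-1}).$$

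For a good enough approximation, $I(\lambda)$ is thus at most the cost plus $\varepsilon$. This is part 2.

*Imitating a free iteration.* Given a free iteration over $\lambda$, we build a copy on our space, with Gaussian variables $\tilde\zeta_k$. For $k\le t$, let $\tilde\zeta_k:=Z_k$ be a new seed.

For $k>t$, use a new seed to sample $x_k$ from its conditional law given the variables already copied. This extends the exploration. Let $\zeta_k'$ be the monotone rearrangement of its innovation $\zeta_k$ to $N(0,1)$, conditionally on $\mathcal F_{k-1}$. With another new seed $Z_k$, put

$$\tilde\zeta_k:=\sqrt\theta\,\zeta_k'+\kappa Z_k.$$

This is standard Gaussian and independent of the past, as required. The extension adds at most $\delta$ to the cost. Talagrand's transport inequality therefore gives

$$\sum_{k>t}E(\zeta_k-\zeta_k')^2\le2\delta,$$

*whatever the length of the iteration*.

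On the span of the queries, consider the symmetric map $(\mathbf W_\lambda-\sqrt\theta\,\mathbf W)/\kappa$. Its innovations, in the sense of (16), are $Z_k+d_k$. For $k>t$ we have $d_k=\sqrt\theta(\zeta_k'-\zeta_k)/\kappa$. For $k\le t$, $d_k$ is as small as we wish, by the choice of $c$. Thus $\frac12\sum Ed_k^2\le\varepsilon/2$. Both $x_k$ and $d_k$ involve only seeds preceding $Z_k$.

Approximate $x_k$ and $d_k$ by bounded iterates with the same property, and return to size $N$. Build $W'$ along the orthonormalized queries by inverting (16), with input vectors $\hat Z_k$ projected orthogonally to the earlier queries. Complete it by a fresh GOE on the complement. Compute later queries from the seeds $Z_k:=\hat Z_k-d_k$.

If the $\hat Z_k$ are independent standard Gaussians, $W'$ is a GOE matrix. If instead the $Z_k$ are, then $\widetilde W_N$ realizes the given neighbourhood with probability tending to $1$. The second law has relative entropy $\frac N2\sum E\|d_k\|_2^2\le3\varepsilon N/4$ with respect to the first. Part 3 follows from (4).

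The argument applies equally to $\lambda_s$, $s<1$. Apply it to the TAP type from Lemmas 5 and 8. By (15) and Lemma 7, that fixed point has value at most $J+\varepsilon$. Letting $s\uparrow1$ gives part 4. ∎

### The typical value

*Proof of Proposition 3.* By Gaussian concentration it suffices to treat $\mathbb Ef_N$.

For the upper bound, follow a subsequence attaining $\bar f:=\limsup\mathbb Ef_N$. Sample $W_N$ from $\mathbb P$ and $\sigma_N$ from the Gibbs measure. Proposition 10 applies with $J=0$ and $J'=F(\mu)-\bar f$. It gives schemes with $\mathcal B(\lambda)\le\varepsilon$ and

$$F(\mu_\lambda)+H(\sigma\mid\tau)-I(\lambda)\ge\bar f-\varepsilon-C\kappa.$$

For the lower bound, sample $(\sigma_i,x_i,c_i)$ from a scheme. Given all of them, the Gaussian matrix $W_\lambda$ has mean relative entropy

$$N\Big[\sum_kD(g_k\mid c_k)-\tfrac\theta4\|B\|_F^2\Big]+o(N).$$

To condition on $\sigma$ alone, subtract the mutual information between $(x,c)$ and $W_\lambda$ given $\sigma$.

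By the chain rule, this information is at least the sum over $k$ of the information between $c_k$ and $W_\lambda x_k$, given $(\sigma,x_{\le k},c_{<k})$. The sites are independent, so each term is at least the sum of its one-site versions. By lower semicontinuity, it is at least

$$N\big[D(g_k\mid c_k)-D(g_k\mid\tau,\sigma,x_{\le k},c_{<k})\big]-o(N).$$

Consequently

$$E\,D(\operatorname{law}(W_\lambda\mid\sigma)\|\mathbb P)\le NI(\lambda)+o(N). \tag{17}$$

This bounds the information between $\sigma$ and $W_\lambda$. The Gibbs variational principle now gives

$$Ef_N(W_\lambda)\ge F(\mu_\lambda)+H(\sigma\mid\tau)-I(\lambda)-o(1).$$

If $\mathcal B(\lambda)\le\varepsilon$, Lemma 6 and the transport inequality couple $W_\lambda$ to a GOE matrix with $E\|W_\lambda-W\|_F^2\le4\varepsilon+o(1)$. Since $f_N$ is Lipschitz, the proof is complete. ∎

### Finitely many vectors control the free energy

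Let $\Gamma\succeq0$ have diagonal entries $1/N$. Say that it *$\varepsilon$-controls* $W$ if, for all symmetric $\Delta$,

$$f_N(W+\Delta)\ge f_N(W)-\varepsilon-C_FN^{-1/2}\sum_i(\Delta\Gamma\Delta)_{ii}^{1/2}. \tag{18}$$

By Jensen's inequality, $\Gamma(W)$ $0$-controls $W$. The sum in (18) is concave in $\Gamma$, and $f_N$ is Lipschitz. So $\Gamma_\rho$ $\varepsilon$-controls $W_\lambda$ when $\|W_0\|\le3$ and $\rho$ is close to $1$.

**Lemma 11.** *Given $b,\varepsilon>0$, there are $r$, $\eta>0$ and sets $\mathcal K_N$ such that, for large $N$, $\mathbb P(\mathcal K_N^c)\le e^{-bN}$ and the following holds. Let $W,W'\in\mathcal K_N$, and let $\Gamma$ $\varepsilon$-control $W$. If $W'$ realizes the $\eta$-ball around the type under $W$ of the $r$-frame of $\Gamma$, then*

$$f_N(W')\ge f_N(W)-C\varepsilon,$$

*where $C$ depends only on $C_F$.*

*Proof.* Choose $L\ge1$ with $\mathbb P(\|W\|>L)\le e^{-(b+1)N}$. Consider the pairs $(x,g)$ of $k$-tuples of vectors in $\frac{\varepsilon}{4kL}\mathbb Z^N$ with $\|\cdot\|_2\le L$. There are at most $e^{b_kN}$ of them, with $b_k=O(k\log(k+1))$ increasing.

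Put $\delta_k:=\varepsilon(b+1+b_k)^{-1/2}$. Since $\sum\delta_k^2=\infty$, there is $k_0$ with $\sum_{k\le k_0}\delta_k^2>1$. Take $r\ge\delta_{k_0}^{-2}$.

For $0\le k\le k_0$, a pair $(x,g)$ and $n\in\mathbb Z$, define the *cell*

$$\Big\{W:\ \|W\|\le L,\ \ \sum_{j\le k}\|Wx_j-g_j\|_1\le\varepsilon,\ \ \lfloor f_N(W)/\varepsilon\rfloor=n\Big\}.$$

Its *core* consists of the members satisfying, for all $\|\Delta\|\le2L$,

$$f_N(W+\Delta)\ge f_N(W)-(1+C_F)\Big(\varepsilon+\sum_{j\le k}\|\Delta x_j\|_1+\delta_k\|\Delta\|_F\Big). \tag{19}$$

Remove from $\{\|W\|\le L\}$ all cells and cores of probability below $e^{-(b+1+b_k)N}$. The remaining set $\mathcal K_N$ has the required probability. It is invariant under label-preserving permutations.

Let $\gamma_1\ge\gamma_2\ge\dots$ be the eigenvalues of $\Gamma$, with eigenvectors $u_j$. They sum to $1$, so there is a first $k\le k_0$ with $\gamma_{k+1}\le\delta_k^2$. Then $u_1,\dots,u_k$ belong to the frame, and

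$$N^{-1/2}\sum_i(\Delta\Gamma\Delta)_{ii}^{1/2}\le\sum_{j\le k}\|\Delta u_j\|_1+\delta_k\|\Delta\|_F.$$

Round $u_j$ towards zero to get $x_j$, and $Wx_j$ to get $g_j$. Then $W$ lies in a core for $(x,g)$. If $\eta$ is small, a label-preserving permutation of $W'$ lies in a cell for the same $(x,g)$.

Neither of these two sets was removed. By Gaussian concentration, two sets of probability at least $e^{-sN}$ are within Frobenius distance $4\sqrt s$. Apply (19) to a nearly closest pair. The bracket is at most $8\varepsilon$, and $f_N$ varies by at most $\varepsilon$ on each set. ∎

### Proofs of the theorems

*Proof of Theorem 4.* Since $f_N(W_\lambda)\to f(\lambda)$, Lemma 6 and (4) give the lower bound. Exponential tightness follows from $|f_N|\le C(1+\|W\|)$.

For the upper bound, suppose that along a subsequence

$$\mathbb P(|f_N-z|\le o(1))\ge e^{-N(J+o(1))}.$$

We must show $\mathcal J(z)\le J$.

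Sample $W_N$ from $\mathbb P$ conditioned on this event. Apply Lemma 11 with $b=2J+4$ and $\varepsilon<1$. Eventually $W_N\in\mathcal K_N$. Include $\mathcal K_N^c$ among the events in (15).

Let $\sigma_N$ be the $r$-frame of $\Gamma(W_N)$, rounded so finely that its type moves by less than $\eta/3$. Its rows lie in a finite set. Proposition 10, with $J'=J$ and $\kappa$ sufficiently small, gives $\lambda$ with $\mathcal B(\lambda)\le J+\varepsilon$. We compare $f(\lambda)$ with $z$ in both directions.

By Lemma 6 and (4), $W_\lambda\in\mathcal K_N$ with probability at least $1/2$. By part 1 of Proposition 10, with high probability it realizes the $\eta$-ball around the type of the frame. Lemma 11 gives

$$f(\lambda)\ge z-C\varepsilon .$$

Conversely, use Lemma 9 to choose, along a further subsequence, realizations of $W_\lambda$ in $\mathcal K_N$ such that:

- $f_N(W_\lambda)\to f(\lambda)$;
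- $\Gamma_\rho$ $\varepsilon$-controls $W_\lambda$;
- the type of its frame converges to a $\lambda$-type.

By part 3, $\widetilde W_N$ realizes the $\eta/2$-ball around that $\lambda$-type with probability at least $e^{-\varepsilon N}$. By (15), the probability that $\widetilde W_N\notin\mathcal K_N$ is much smaller. So is the probability that $\|W'\|$ exceeds a suitable absolute constant.

For a remaining outcome, Lemma 11 gives $f_N(\widetilde W_N)\ge f(\lambda)-C\varepsilon$, while $\|\widetilde W_N-W_N\|\le C_J\kappa\le\varepsilon$. Hence

$$f(\lambda)\le z+C\varepsilon. \tag{20}$$

Letting $\varepsilon\to0$ proves the LDP. For several functionals, let $\sigma_N$ list all their frames.

Varadhan's lemma gives the formula for the moments. For the version with $I_0$, use (17) without $\sigma$ in place of Lemma 6 to get the lower bound. For the upper bound take $\sigma_N$ constant. Part 2 of Proposition 10 gives $I_0(\lambda)\le J+\varepsilon$. The proof of (20) did not use the choice of $\sigma_N$, and for $p<0$ only (20) is needed. ∎

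*Proof of Theorem 2.* The lower bound follows from the conditional Jensen inequality and $L^1$ convergence. Suppose the upper bound fails along some $t_j,N_j\to\infty$.

Take a small $\varepsilon'$ and a large $b$, and apply Lemmas 9 and 11 to the empty planting. Along a further subsequence, we obtain matrices in $\mathcal K_N$ whose free energies tend to $f$, and whose frames have types converging to the limit of types of free iterations.

Under $\mathbb P$, the innovations (16) are independent Gaussians. Approximate the queries of a suitable free iteration by Lipschitz functions of seeds and earlier answers. This gives fixed iterates whose type is within $\eta/2$ of that limit, on an event $\mathcal E_N$ of probability tending to $1$. For large $j$, $\mathcal E_N\in\mathcal G_{t_j}$.

By Lemma 11, $f_N\ge f-C\varepsilon'$ on $\mathcal E_N\cap\mathcal K_N$. Therefore

$$\mathbb E(Z_N^p;\mathcal E_N)\le e^{Np(f-C\varepsilon')}+e^{-bN/2}(\mathbb EZ_N^{2p})^{1/2}.$$

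Since $\mathbb EZ_N^{2p}\le e^{C_pN}$, the second term is negligible for large $b$. Markov's inequality gives a contradiction. ∎

*Proof of Theorem 1.* For Lipschitz $u$, use $N+M$ sites, with $(J_{ik})$ as the rescaled off-diagonal block of $W$. The spins at the pattern sites contribute a deterministic factor. Theorem 4 applies, after rescaling by $1+\alpha$.

For bounded measurable $u$, Lusin's theorem gives a Lipschitz $u'$, with the same bound, which is within $\varepsilon$ of $u$ outside a set of Gaussian measure $\delta$. The probability that some $\sigma$ has at least $\varepsilon N$ of its $S_k$ in this set is at most $2^{N+M}\delta^{\varepsilon N}$.

So the approximations are exponentially good. All these free energies lie in one compact interval, and the LDP passes to the limit (Dembo–Zeitouni, Theorem 4.2.16). Varadhan's lemma gives the moments. ∎

## Remarks:

**a)** Theorem 2 fails for $p=1$, even inside the AT region, where the Luminy lecture expected the conditional first moment to be exact. Take SK with energy $\frac\beta2\sigma^TW\sigma+h\sum\sigma_i$ and the uniform probability on spins. Most $\sigma$ are almost orthogonal to the finitely many iterates and to $\mathbf 1$. They alone give $\mathbb E(Z_N\mid\mathcal G_t)\ge e^{N(\beta^2/4-o(1))}$. For $h=\beta^{3/2}$ and large $\beta$, the AT condition holds, while the free energy is $O(\beta^{3/2})$. Compare the truncation used by Brennecke and Yau (2022).

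**b)** The case $u=-\infty\mathbf 1_{x<0}$ is not treated, nor is non-Gaussian disorder. The variational formulas range over plantings of unbounded length, and I do not know a closed form for $\mathcal J$.

**c)** The sequential Gaussian conditioning, and the role of the AT condition in Lemma 8, come from Bolthausen (CMP 2014); see also Bayati–Montanari (2011). Ding–Sun and Huang used related conditionings for the capacity.

**d)** Comparing planted and unplanted models goes back to Achlioptas–Coja-Oghlan and Krzakala–Zdeborová. Lemma 6 follows the Aizenman–Sims–Starr scheme with Montanari's pinning lemma, as in Coja-Oghlan–Krzakala–Perkins–Zdeborová (2018). Lemma 7 is a Bray–Moore computation, in the spirit of Fan–Mei–Montanari.

**e)** Types are the profiles of Backhausz–Szegedy. The decrease of annealed entropy along an exploration resembles Bowen's $f$-invariant and Austin's annealed entropy for unitary representations. The graph expansion in Lemma 9 is that of Montanari–Wein and Jones–Pesenti. Lemma 11 builds on Subag's observation, used by Huang–Sellke, that orthogonal replicas improve concentration.
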